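# Depth lower bounds for scattering neural operators at high frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furuya and Wang showed that, for small contrasts, neural operators of bounded width and depth $O(\log\epsilon^{-1})$ approximate the map from the refractive index to the far-field pattern with accuracy $\epsilon$. We ask whether this depth is needed. Consider one incident plane wave of wavenumber $k\ge2$ in dimension $d=2,3$, and the worst-case error over measurable, possibly absorbing contrasts bounded by $Q<1$. We prove that a neural operator of depth $L$ and accuracy $\epsilon$ satisfies

$$L+2>\frac{\log(c/\epsilon)}{\log\coth(ckQ)}\qquad\text{or}\qquad \text{width}\times\text{rank}>\Big(\frac{\epsilon}{L+2}\Big)^{A}\frac{k^d}{\log^2k},$$

where $c$ and $A$ depend only on the domain. No bound on the weights and no continuity of the activation is assumed. Conversely, for fixed $kQ$ and $\epsilon$ and large $k$, bounded width, rank $O(k^{d-1})$ and logarithmic depth suffice. In this regime logarithmic depth is therefore optimal whenever width times rank is limited to $k^\gamma$ with $d-1<\gamma<d$, and its constant grows at least exponentially in $kQ$.

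## 1 Introduction

Inversion methods for scattering problems evaluate the forward map many times, which makes a neural surrogate attractive. Furuya and Wang [5] constructed one by turning each Picard iteration for the Lippmann–Schwinger equation into a layer. If the iteration contracts by a factor $\rho<1$, their network reaches accuracy $\epsilon$ after about $\log(1/\epsilon)/\log(1/\rho)$ iterations.

A network need not imitate this iteration. Indeed, one spatial average already gives universality if the pointwise networks are large enough [11]. The natural question is thus how much depth can be saved for a given width and rank. We study it at high frequency, where a wave has about $k^{d-1}$ degrees of freedom and a medium has about $k^d$.

### 1.1 Related works

The construction in [5] follows [4]. Related upper bounds are known for the Dirichlet-to-Neumann map [10] and the inverse Born series [20]. The reading of layers as orders of scattering appears in [8]. The lower bounds in [12, 19] count parameters for classes of target operators, and [22] separates depths of ReLU operator networks using a target built for that purpose. We know of no published depth lower bound for the far-field map.

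The closest result in method is due to Kacham and Woodruff [7]. They show that recovering a low-rank $n\times n$ matrix from $n^{2-\beta}$ noisy linear measurements per round takes $\Omega(\log n/\log\log n)$ rounds. Our measurements are exact and nonlinear, and our unknown must be a pointwise bounded refractive index.

The proof borrows several ideas. The chain of hidden links comes from pointer chasing [17], and layers are treated as rounds of communication as in [15]. Our mirrors are volume holograms in the sense of Kogelnik [9], shaped in analogy with the symmetric pulses of [2]. Moment bounds were used to prove non-approximability by subspaces in [16].

### 1.2 Our results and contributions

Put $\kappa=kQ$. Theorem 4.1 gives the alternative stated in the abstract, and Theorem 4.2 gives upper bounds. Fix $\kappa$ and a small $\epsilon$, let $k$ be large, and limit width times rank to $k^\gamma$ with $d-1<\gamma<d$. We obtain the following.

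- For small $\kappa$, the least depth is $\log(1/\epsilon)/(\log(1/\kappa)+O(1))+O(1)$. Thus the iteration count of [5] is asymptotically optimal.
- For every $\kappa$, the least depth is of order $\log(1/\epsilon)$. For large $\kappa$, its constant lies between $e^{c\kappa}$ and $e^{C\kappa^2}$. We do not close this gap.
- The exponent $d$ is sharp for the general class of architectures covered by the lower bound.

These are worst-case, high-frequency statements. The lower bound has content only when $k$ exceeds a power of $(L+2)/\epsilon$, so it says nothing about $\epsilon\to0$ at fixed $k$. The Hilbert–Schmidt condition in [5, Assumption 2.1] forces $\kappa\to0$ as $k\to\infty$. We work instead with fixed $\kappa$, for which the Picard map is still a contraction if $\kappa$ is small.

Section 2 collects estimates for the scattering problem, and Section 3 defines the architectures. Section 4 contains the main theorems and their proofs. Section 5 draws consequences for surrogates.

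## 2 Scattering problem

Let $D\subset\mathbb R^d$, $d=2,3$, be a bounded domain. After a translation, we may assume that $B:=\overline{B(0,5r_1)}\subset D\subset B(0,r_0)$. Constants $c,C>0$ depend only on $D$. The symbol $\|\cdot\|$ denotes an $L^2$ norm or the associated operator norm.

Let $k\ge2$, $0<Q<1$ and $\kappa=kQ$. As in [5], $L^\infty_Q(D)$ consists of the complex $q$ supported in $D$ with $|q|\le Q$ and $\operatorname{Im}q\ge0$. Write $e_\theta(x)=e^{ik\theta\cdot x}$ and fix $u^{\rm inc}=e_{\omega_0}$, where $\omega_0\in\mathbb S^{d-1}$.

Let $\Phi$ be the outgoing fundamental solution of $-\Delta-k^2$, and define

$$Tf(x)=k\int_D\Phi(x-y)f(y)\,dy,\qquad Ef(\hat x)=\frac{c_d}{k}\int_De^{-ik\hat x\cdot y}f(y)\,dy,$$

where $c_2=e^{i\pi/4}\sqrt{k^3/(8\pi)}$ and $c_3=k^2/(4\pi)$. These are compact operators from $L^2(D)$ to $L^2(D)$ and $L^2(\mathbb S^{d-1})$. With $w=kq$, the total field and the far-field pattern are given by

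$$u=u^{\rm inc}+T(wu),\qquad F(q)=\mathcal F(w):=E(wu).$$

The first equation is uniquely solvable [3, Chapter 8]. The kernel of $E^*E$ is $k\operatorname{Im}\Phi$, so

$$\|Ef\|^2=\operatorname{Im}\langle Tf,f\rangle. \tag{1}$$

### 2.1 The free operators at high frequency

Recall that $|\Phi(z)|\le Ck^{(d-3)/2}|z|^{-(d-1)/2}$. On compact sets not containing $0$, each derivative of $e^{-ik|z|}\Phi(z)$ is $O(k^{(d-3)/2})$. The next two lemmas are of a standard type.

**Lemma 2.1.** *There is a lattice $\mathcal L\subset\mathbb R^d$, depending only on $D$, such that the following hold.*

(a) *$\|T\|+\|E\|\le C$ and $\|T^*T\|_{\rm HS}\le Ck^{(d-1)/2}$.*

(b) *$\|T(be^{i\xi\cdot x})\|\le C\|b\|_{C^1}/k$ if $b\in C_c^\infty(D)$ and $|\xi|\ge2k$.*

(c) *For $1\le t\le k$, let $\Pi$ be the orthogonal projection of $L^2(D)$ onto the span of the $e^{i\xi\cdot x}$ with $\xi\in\mathcal L$ and $||\xi|-k|\le t$. Then $\operatorname{rank}\Pi\le Ctk^{d-1}$ and $\|T-\Pi T\Pi\|\le C/t$.*

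*Proof.* Take a radial cutoff $\zeta$ equal to one on $B(0,2r_0)$. On $D$, the operator $T$ is convolution with $k\zeta\Phi$. We claim that the multiplier $m_k=\widehat{k\zeta\Phi}$ satisfies

$$|m_k(\xi)|\le C\big(1+||\xi|-k|\big)^{-1}. \tag{2}$$

We have $(|\xi|^2-k^2)m_k=k(1-\hat f)$, where $f=[\Delta,\zeta]\Phi$ is radial, supported in a fixed annulus, and $O(k^{(d-1)/2})$. If $|\xi|\ge k/2$, polar coordinates and the decay $|\xi|^{-(d-1)/2}$ of the Fourier transform of surface measure give $|m_k|+|\hat f|\le C$. If $|\xi|<k/2$, one radial integration by parts gives $|\hat f|\le C$. This proves (2).

Plancherel's theorem and (1) now give the operator norm bounds. They also give (b), because $k\le(1+||\xi'|-k|)(1+|\xi'-\xi|)$ for all $\xi'$ when $|\xi|\ge 2k$.

Periodize the kernel on a large fixed cube, as in [21]. Then $T$ is the compression to $D$ of a diagonal operator with eigenvalues $m_k(\xi)$, $\xi\in\mathcal L$. Counting lattice points in shells of unit thickness gives the rank bound and $\sum|m_k(\xi)|^4\le Ck^{d-1}$, which completes (a). Finally, keeping only the frequencies in (c) gives an operator $T'=\Pi T'\Pi$ with $\|T-T'\|\le C/t$. □

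Put $V_\theta b(x)=\int_0^\infty b(x-s\theta)\,ds$, so that $\theta\cdot\nabla V_\theta b=b$.

**Lemma 2.2.** *For $b\in C_c^\infty(D)$ and $\theta\in\mathbb S^{d-1}$,*

$$\big\|T(be_\theta)-\tfrac i2(V_\theta b)e_\theta\big\|\le C\|b\|_{C^2}/k.$$

*Proof.* Let $v=\zeta(\theta\cdot x)V_\theta b$, where $\zeta$ is smooth, equals $1$ on $(-\infty,r_0+1]$ and vanishes on $[r_0+2,\infty)$. Then $v$ has compact support, and

$$(-\Delta-k^2)(ve_\theta)=(-2ikb-2ik\zeta'V_\theta b-\Delta v)e_\theta.$$

Convolve with $\Phi$ and restrict to $D$. The last term contributes $O(\|b\|_{C^2}/k)$, by Lemma 2.1(a) on a larger ball. In the middle term, the phase $|x-y|+\theta\cdot y$ has derivative at least one in the direction $\theta$ of the variable $y$. Repeated integration by parts gives the same bound. □

### 2.2 Stability of the far-field pattern

**Lemma 2.3.** (a) *If $w_j\to w$ weak-$*$ in $L^\infty$ and $w_j/k,\,w/k\in L^\infty_Q(D)$, then $\mathcal F(w_j)\to\mathcal F(w)$.*

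(b) *Let $w$ and $J\in L^2$ be supported in $B$, with $|w|\le M$ and $\operatorname{Im}w=\eta>0$ on $B$. For every $U\in L^2(D)$,*

$$\|\mathcal F(w)-EJ\|\le\eta^{-1/2}\big(\|wU-J\|+M\|u^{\rm inc}+TJ-U\|\big).$$

*Proof.* (a) The total fields $u_j$ are bounded. Otherwise, by compactness of $T$, a subsequence of $u_j/\|u_j\|$ would converge to a nonzero solution of $u=T(wu)$. Compactness and uniqueness then give $u_j\to u$. Hence $w_ju_j\rightharpoonup wu$, and we use the compactness of $E$.

(b) Put $e=wU-J$, $f=u^{\rm inc}+TJ-U$ and $v=u-U$. Then $wu-J=wv+e$ and $T(wv+e)=v-f$. With $S=\|e\|+M\|f\|$, identity (1) gives

$$\|\mathcal F(w)-EJ\|^2=\operatorname{Im}\langle v-f,wv+e\rangle\le-\eta\|v\|_{L^2(B)}^2+S\|v\|_{L^2(B)}+\|e\|\|f\|\le\frac{S^2}{4\eta}+\frac{S^2}{4M}.$$

Since $M\ge\eta$, the claim follows. □

The next estimate is used only for the upper bounds. Its proof follows the Carleman method, as in [1].

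**Lemma 2.4.** *There is $\Gamma_0=e^{C(1+\kappa^2)}$ such that $\|(I-Tw)^{-1}\|\le\Gamma_0$ whenever $k\ge\Gamma_0$ and $w/k\in L^\infty_Q(D)$.*

*Proof.* Let $u=f+TJ$ with $J=wu$. By (1), $\|EJ\|^2\le\kappa\|f\|\|u\|$. On $\mathbb R^d$, put $v=k\Phi*J$ and $v^-=k\bar\Phi*J$. If $\tilde E$ is the operator $E$ for the ball $B(0,r_0+5)$, then $v-v^-=2i\tilde E^*EJ$ there.

Let $\zeta_1\ge0$ be a cutoff supported in $\{r_0+1\le|x|\le r_0+5\}$ and equal to one on $\{r_0+2\le|x|\le r_0+4\}$. For $y,y'\in D$, the phase $|x-y|+|x-y'|$ has radial derivative bounded below on its support. Integration by parts gives $|\int\zeta_1v\,\overline{v^-}|\le Ck^{-2}\|J\|^2$, and therefore

$$\int\zeta_1|v|^2\le C\big(\|EJ\|+\|J\|/k\big)^2.$$

Choose a cutoff $\zeta$ equal to one on $B(0,r_0+5/2)$ and supported in $B(0,r_0+7/2)$. Caccioppoli's inequality yields $\|[\Delta,\zeta]v\|\le C(k\|EJ\|+\|J\|)$.

Let $\phi=\gamma|x|^2/2$ with $\gamma=1+4\kappa^2$. Then $e^\phi(\Delta+k^2)e^{-\phi}=S_++S_-$, where $S_+=\Delta+k^2+\gamma^2|x|^2$ is symmetric and $S_-=-\gamma(2x\cdot\nabla+d)$ is antisymmetric. Their commutator is $-4\gamma S_++4\gamma k^2+8\gamma^3|x|^2$. For $k^2\ge2\gamma$ and compactly supported $Z\in H^2$, it follows that

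$$\|(S_++S_-)Z\|^2\ge\|S_+Z\|^2-4\gamma\|S_+Z\|\|Z\|+4\gamma k^2\|Z\|^2\ge\gamma k^2\|Z\|^2.$$

Take $Z=e^\phi\zeta v$ and use $(\Delta+k^2)v=-kw(v+f)$. Since $\sqrt\gamma\ge2\kappa$, the term $wv$ can be absorbed. We obtain

$$\|u\|\le e^{C(1+\kappa^2)}\big(\|f\|+\sqrt{\|f\|\|u\|}+\|u\|/k\big),$$

which implies the claim. □

## 3 Neural operators for the scattering problem

### 3.1 Motivation

In a neural operator, different points of $D$ exchange information only through finitely many integrals in each layer. By Lemma 2.1, $O(k^{d-1})$ integrals suffice to find how the medium scatters one known wave.

We build a medium whose first mirror turns $u^{\rm inc}$ into a random wave $\psi_1$, whose second turns $\psi_1$ into an independent wave $\psi_2$, and so on. With far fewer than $k^d$ integrals, a network cannot detect a mirror until it knows one of the two waves that the mirror couples. It therefore discovers at most one mirror per layer.

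### 3.2 Definition of neural operators

**Definition 3.1** ([5]). Let $\varphi_1,\dots,\varphi_N$ be bounded real orthonormal functions on $D$, and let $\sigma$ be a locally bounded Borel function. A neural operator of depth $L$ and rank $N$ starts from $v^{(0)}=(\operatorname{Re}q,\operatorname{Im}q)$ and computes

$$v^{(\ell+1)}=\sigma\Big(W^{(\ell)}v^{(\ell)}+\sum_{i,j\le N}C^{(\ell)}_{ij}\langle v^{(\ell)},\varphi_j\rangle\varphi_i+\sum_{i\le N}c_i^{(\ell)}\varphi_i\Big),\qquad0\le\ell<L.$$

Its output is a combination of $N$ orthonormal functions on $\mathbb S^{d-1}$, with coefficients affine in the $\langle v^{(L)},\varphi_j\rangle$. Its width $d_*$ is the largest number of components of any $v^{(\ell)}$.

The boundedness conditions only ensure that the integrals exist. The functions $\varphi_j$ may be adapted to $k$, $Q$ and $\epsilon$. Our lower bound holds for a larger class.

**Definition 3.2.** An *$R$-round operator with $m$ integrals per round* is a map $G(q)=\mathcal D(z_1,\dots,z_R)$, where

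$$z_r=\int_Df_r\big(x,q(x),z_1,\dots,z_{r-1}\big)\,dx\in\mathbb R^m.$$

The map $\mathcal D$ into $L^2(\mathbb S^{d-1})$ is arbitrary. We require only that $f_r(\cdot,q(\cdot),z)$ be integrable for all $z$ and all $q\in L^\infty_Q(D)$.

Taking $z_{\ell+1}=(\langle v^{(\ell)},\varphi_j\rangle)_j$ shows that a neural operator has $R=L+1$ and $m=Nd_*$. Skip connections, positional encodings and pointwise subnetworks of any size are also covered. We write

$$\mathcal E(G)=\sup_{q\in L^\infty_Q(D)}\|F(q)-G(q)\|.$$

## 4 Quantitative bounds on the depth

### 4.1 Main results

**Theorem 4.1.** *There are $c\in(0,1)$ and $A\ge1$, depending only on $D$, with the following property. Let $k\ge2$, $0<Q<1$ and $R,m\ge1$. Suppose that*

$$0<\epsilon\le c\tanh(ckQ)^{R+1},\qquad m\le\Big(\frac{\epsilon}{R+1}\Big)^A\frac{k^d}{\log^2k}. \tag{3}$$

*Then for every $R$-round operator $G$ with $m$ integrals per round, there are $q,q'\in L^\infty_Q(D)$ such that*

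$$G(q)=G(q'),\qquad\|F(q)-F(q')\|>2\epsilon.$$

*In particular, $\mathcal E(G)>\epsilon$.*

The contrasts $q,q'$ vanish outside $B$ and take two values in $B$, with a small common imaginary part. For the upper bounds, put $\rho=\kappa\sup_{k\ge2}\|T\|$ and let $\mathrm{ReQU}(x)=\max\{0,x\}^2$.

**Theorem 4.2.** *There is $\Gamma=e^{C(1+\kappa^2)}$ such that the following hold for $L\ge1$ and $1\le t\le k$.*

(i) *If $\rho<1$, a ReQU neural operator of depth $L$, width $24$ and rank at most $Ctk^{d-1}$ achieves $\mathcal E(G)\le C(1-\rho)^{-2}(\rho^{L+2}+t^{-1})$.*

(ii) *If $t\ge\Gamma$, a ReQU neural operator of depth at most $L$, width at most $C$ and rank at most $Ctk^{d-1}$ achieves $\mathcal E(G)\le\Gamma(e^{-L/\Gamma}+t^{-1})$.*

(iii) *If $k\ge\Gamma$, a one-round operator with at most $Ck^d$ integrals achieves $\mathcal E(G)\le\Gamma k^{-1/2}$.*

### 4.2 Proof of Theorem 4.1

Put $n=R+1$. Since $n\ge2$, we may absorb constants into factors $n^C$.

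**Step 1.** We reduce to linear measurements. Fix $0<\eta\le\kappa/2$. Consider the inputs $q=k^{-1}(H+i\eta)1_B$ with $H(x)\in\{\pm\kappa/2\}$. A function of a two-valued variable is affine, so on these inputs

$$z_r=\bar z_r(z_{<r})+\int_BH(x)\,y_r(x;z_{<r})\,dx, \tag{4}$$

with $y_r(\cdot\,;z_{<r})\in L^1(B;\mathbb R^m)$. For every real $H$ on $B$ with $|H|\le\kappa/2$, we use (4) to define its *answers* $z_1,\dots,z_R$. The components of $y_r(\cdot\,;z_{<r})$ are its *tests* in round $r$.

**Lemma 4.1.** *Suppose that two such functions $H,H'$ have the same answers, and that*

$$\|\mathcal F((H+i\eta)1_B)-\mathcal F((H'+i\eta)1_B)\|>2\epsilon.$$

*Then the conclusion of Theorem 4.1 holds.*

*Proof.* By Lyapunov's convexity theorem [14], for any finite family in $L^1(B)$ some function with values $\pm\kappa/2$ has the same integrals against that family as $H$. Take as the family all tests of $H$ and the first $j$ members of a dense sequence in $L^1(B)$. The resulting functions converge weak-$*$ to $H$ as $j\to\infty$. By induction on $r$, they have the same answers as $H$. Do the same for $H'$ and apply Lemma 2.3(a). □

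**Step 2.** We construct a mirror that reflects a beam without changing its profile. Fix a nonnegative $\mathsf p_0\in C_c^\infty(0,1)$ with $\int\mathsf p_0^2=1$ and $\mathsf p_0^2\le2$. Let $\mathsf P_0(y)=\int_{-\infty}^y\mathsf p_0^2$. For $s>0$, put

$$\lambda=\tanh s,\qquad\nu=\sinh^{-2}(2s),\qquad\Lambda=\log(1+1/\nu)=2\log\cosh2s,$$

$$\mathsf P=\frac12+\frac{\tanh(\Lambda(\mathsf P_0-\frac12))}{2\tanh(\Lambda/2)},\qquad\mathsf p=\frac{\mathsf p_0\sqrt{(\Lambda/2)\coth(\Lambda/2)}}{\cosh(\Lambda(\mathsf P_0-\frac12))}.$$

Then $\mathsf P$ increases from $0$ to $1$, and $\mathsf P'=\mathsf p^2$. Let $\mathsf h(r)=\sqrt{r+\nu}-\sqrt\nu$, so that $\mathsf h(1)=\lambda$. Define

$$\mathsf a(y_1,y_2)=\big(1-\mathsf P(y_1)\,(\mathsf h^2)'(\mathsf P(y_2))\big)^{1/2},\qquad\mathsf b(y_2)=\mathsf h(\mathsf P(y_2))/\lambda,$$

$$\mathsf A=\mathsf p(y_2)\,\mathsf a,\qquad\mathsf B=\lambda\mathsf p(y_1)\mathsf b(y_2),\qquad\chi=\mathsf p(y_1)\mathsf p(y_2)\mathsf h'(\mathsf P(y_2))/\mathsf a.$$

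The first mirror receives a plane wave and needs a separate formula. For a parameter $\mathsf e\in[0,1]$, set

$$\mathsf A^0=\big(16-2\lambda^2\mathsf e^2\mathsf P(y_1)\mathsf P_0(y_2)\mathsf p_0(y_2)^2\big)^{1/2},$$

$$\mathsf B^0=\lambda\mathsf e\,\mathsf p(y_1)\mathsf P_0(y_2),\qquad\chi^0=\lambda\mathsf e\,\mathsf p(y_1)\mathsf p_0(y_2)^2/\mathsf A^0.$$

**Lemma 4.2.** *Both triples $(\mathsf A,\mathsf B,\chi)$ and $(\mathsf A^0,\mathsf B^0,\chi^0)$ satisfy*

$$\partial_1\mathsf A=-\chi\mathsf B,\qquad\partial_2\mathsf B=\chi\mathsf A,\qquad0\le\chi\le8s,\qquad\operatorname{supp}\chi\subset(0,1)^2. \tag{5}$$

*The functions $\mathsf p,\mathsf a,\mathsf b,\chi,\mathsf A^0,\chi^0$ are smooth, with $C^2$ norms at most $Ce^{Cs}$.*

*Proof.* The equations follow by differentiation. The definition of $\mathsf P$ is equivalent to $\log\frac{\nu+\mathsf P}{1+\nu-\mathsf P}=\Lambda(2\mathsf P_0-1)$. Differentiating this identity gives

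$$\frac{\mathsf p^2}{\nu+\mathsf P}+\frac{\mathsf p^2}{1+\nu-\mathsf P}\le4\Lambda.$$

On $[0,1]$ we have $(\mathsf h^2)'(r)=1-\sqrt{\nu/(r+\nu)}\le1/(1+\nu)$. Hence $\mathsf a^2\ge(1+\nu-\mathsf P(y_1))/(1+\nu)$, and

$$\chi\le2\Lambda\sqrt{1+\nu}=4\coth(2s)\log\cosh(2s)\le8s.$$

Here we used $\log\cosh x\le x\tanh x$. Next, $\lambda^2=\tanh(\Lambda/4)$ gives $\lambda^2\mathsf p^2\le\Lambda\le4s^2$. Since $\mathsf A^0\ge\sqrt{12}$, we get $\chi^0\le2s$.

The derivative bounds follow from $\Lambda\le4s$, $\nu^{-1}\le e^{4s}$ and $\mathsf a^2\ge e^{-4s}$. For $\mathsf b$, we also use that $\lambda\ge c\nu^{-1/2}$ when $\nu\ge1$. □

We now arrange $n$ mirrors along a zigzag.

**Lemma 4.3.** *Let $0<s\le\log n$. There are unit vectors $\omega_1,\dots,\omega_n$, real $\chi_1,\dots,\chi_n\in C_c^\infty(B)$ with disjoint supports, and smooth $a_0,\dots,a_n$ with the following properties. Terms with indices outside these ranges are zero.*

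(a) *$\omega_0\cdot\omega_1\le-1/2$ and $|\omega_{j-1}\pm\omega_j|\ge1/(4n^2)$ for $1\le j\le n$.*

(b) *With $b_j=i(\chi_ja_{j-1}+\chi_{j+1}a_{j+1})$, we have $a_0=1+V_{\omega_0}b_0$ and $a_j=V_{\omega_j}b_j$ for $j\ge1$.*

(c) *$|\chi_j|\le Cs$ and $\|\chi_j\|_{C^2}+\|a_j\|_{C^2}\le n^C$.*

(d) *$2\operatorname{Re}\int a_n\bar b_n=c_1^2\lambda^{2n}$, where $c_1>0$ depends only on $D$.*

*If $\chi_n$ is replaced by zero, then* (b) *and* (c) *hold for functions $a_j'$ with $a_n'=0$ and $a_j'=a_j$ for $j\le n-2$.*

*Proof.* First let $d=2$ and $\mathsf e=1$. For $j\ge0$, put $\phi_j=\frac12(j+1)^{-2}$ and $\delta_j=r_1\phi_j/40$. After a rotation we may take

$$\omega_j=((-1)^j\cos\phi_j,\ \sin\phi_j),\qquad\omega_j^\perp=((-1)^{j+1}\sin\phi_j,\ \cos\phi_j).$$

Then $\omega_{j-1}\cdot\omega_j=-\cos(\phi_{j-1}+\phi_j)$, which gives (a). Also

$$\omega_{j-1}\cdot\omega_j^\perp=\omega_j\cdot\omega_{j-1}^\perp=\varsigma_j:=\sin(\phi_{j-1}+\phi_j).$$

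Let $o_1=0$ and $o_{j+1}=o_j+r_1\omega_j$, so that $|o_j|\le3r_1$. Define

$$t_j(x)=\omega_j^\perp\cdot(x-o_{j+1})/\delta_j,\qquad D_j=\{0\le t_{j-1}\le1,\ 0\le t_j\le1\}.$$

The parallelogram $D_j$ has lowest vertex $o_j$ and sides of length at most $r_1/20$. Since $\phi_{j-1}\le4\phi_j$, its vertical extent is at most $r_1\phi_j/4<r_1\sin\phi_j$. Thus $D_j$ lies strictly below $D_{j+1}$. The height, $t_{j-1}$ and $t_{j+1}$ all increase along $\omega_j$. Therefore $t_{j+1}<0$ on $D_j$, and $t_{j-1}>1$ on $D_{j+1}$.

With $c_0=\sqrt{\delta_0}/4$, set $a_0=\mathsf A^0(t_1,t_0)/4$ and, for $1\le j\le n$,

$$\chi_j=\frac{\varsigma_j}{\sqrt{\delta_{j-1}\delta_j}}\,\chi(t_j,t_{j-1}),\qquad a_j=c_0(i\lambda)^j\delta_j^{-1/2}\,\mathsf e\,\mathsf p(t_j)\,\mathsf b(t_{j-1})\,\mathsf a(t_{j+1},t_j).$$

For $j=1$, replace $\chi$ and $\mathsf b$ by $\chi^0$ and $\mathsf P_0$. For $j=n$, omit the factor $\mathsf a$.

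On $D_j$ use the coordinates $(y_1,y_2)=(t_j,t_{j-1})$. There

$$(a_{j-1},a_j)=c_0(i\lambda)^{j-1}\big(\delta_{j-1}^{-1/2}\mathsf A,\ i\delta_j^{-1/2}\mathsf B\big),\qquad\omega_{j-1}\cdot\nabla=\frac{\varsigma_j}{\delta_j}\partial_1,\qquad\omega_j\cdot\nabla=\frac{\varsigma_j}{\delta_{j-1}}\partial_2,$$

with $\mathsf A^0,\mathsf B^0$ when $j=1$. Outside $D_j\cup D_{j+1}$, the derivative $\omega_j\cdot\nabla a_j$ vanishes. Hence (5) gives $\omega_j\cdot\nabla a_j=b_j$ everywhere. Far upstream, $a_0=1$ and the other $a_j$ vanish. This proves (b).

Part (c) follows from Lemma 4.2 and $\varsigma_j/\sqrt{\delta_{j-1}\delta_j}\le100/r_1$. The left side of (d) is $\int\omega_n\cdot\nabla|a_n|^2=c_0^2\lambda^{2n}$. To obtain the $a_j'$, stop the construction at $n-1$.

For $d=3$, let $\mathsf e=\mathsf e(x_3)$ be a fixed nonzero cutoff supported in $(-r_1,r_1)$. Multiply each $\chi_j$, $j\ge2$, by a second such cutoff that equals one on $\operatorname{supp}\mathsf e$. The equations contain no $x_3$ derivative, so the proof is unchanged, with $c_1=c_0\|\mathsf e\|_{L^2(\mathbb R)}$. □

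**Step 3.** We realize this system by a random medium. Let $0<\alpha\le1/(16n^2)$. For $1\le j\le n$, let $\mu_j$ be a probability measure on the cap $\{|\theta-\omega_j|\le\alpha\}$, whose smooth density has $l$-th derivatives $O(\alpha^{1-d-l})$. Let $\psi_1,\dots,\psi_n$ be independent, centered, circular complex Gaussian fields with

$$\mathbb E\,\psi_j(x)\overline{\psi_j(y)}=C_j(x-y):=\int e_\theta(x-y)\,d\mu_j(\theta).$$

Write $\|Z\|_*^2=\mathbb E\|Z\|^2$. For any bounded linear operator $S$ from $L^2(D)$ to a Hilbert space, we have

$$\|S\psi_j\|_*^2=\int\|Se_\theta\|^2d\mu_j(\theta). \tag{6}$$

Stationary phase gives

$$|C_j(z)|\le C\alpha^{-C}(1+k|z|)^{-(d-1)/2}. \tag{7}$$

Let $\tau(z)=z/\sqrt{1+|z|^2}$. Put $\beta=\mathbb E[\tau(Z)\bar Z]\in(0,1)$ for a standard complex Gaussian $Z$. Set $\psi_0=u^{\rm inc}$, $\tau_0=\beta\psi_0$, and $\tau_j=\tau(\psi_j)$ for $j\ge1$. Define

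$$g_j=4\beta^{-2}\chi_j\operatorname{Re}(\tau_j\bar\tau_{j-1}),\qquad g=\sum_{j=1}^ng_j,\qquad U=\sum_{j=0}^na_j\psi_j.$$

Since the supports are disjoint, $\sum_j|g_j|\le C_0s$ for some $C_0=C_0(D)\ge1$. We denote by $g'=g-g_n$, $U'$ and $b_j'$ the corresponding objects without the last mirror.

**Lemma 4.4.** *Let $\Delta_*=\alpha+\alpha^{-C}k^{-1/10}$. Then $\mathbb E\|U\|_{L^4}^4\le n^C$ and*

$$\|u^{\rm inc}+T(gU)-U\|_*+\Big\|E(gU)+2i\sum_jE(b_j\psi_j)\Big\|_*\le n^C\Delta_*. \tag{8}$$

*The same bounds hold for the primed objects. Moreover,*

$$4\|E(b_n\psi_n)\|_*^2\ge c_1^2\lambda^{2n}-n^C\Delta_*. \tag{9}$$

*Proof.* The $L^4$ bound follows from Lemma 4.3(c). By (6) and Lemma 2.2,

$$\big\|T(b_j\psi_j)-\tfrac i2(V_{\omega_j}b_j)\psi_j\big\|_*\le n^C(\alpha+k^{-1}). \tag{10}$$

Together with (1) and Lemma 4.3(d), this proves (9).

For fixed $x$, project $g(x)U(x)$ in $L^2(\mathbb P)$ onto the polynomials of degree at most one in the $\psi_j(x)$ and $\bar\psi_j(x)$, $j\ge1$. By rotation invariance, the projections of $\tau(Z)$, $\tau(Z)\bar Z$ and $\tau(Z)Z$ are $\beta Z$, $\beta$ and $0$. A product with two independent centered factors projects to zero. Consequently:

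- $g_j\psi_j$ projects to $2\chi_j\psi_{j-1}$;
- $g_j\psi_{j-1}$ projects to $2\chi_j\psi_j$, with the extra term $2\chi_1\psi_0^2\bar\psi_1$ when $j=1$;
- every other $g_j\psi_l$ projects to zero.

Thus

$$gU=-2i\sum_jb_j\psi_j+Z_1+Z_2,\qquad Z_1=2\chi_1a_0\psi_0^2\bar\psi_1,$$

where $Z_2(x)$ is a function of $(\psi_j(x))_j$ with zero projection, and $\mathbb E|Z_2(x)|^2\le n^C$.

On $\operatorname{supp}\mu_1$ we have $|2\omega_0-\theta|\ge2$. Lemma 2.1(b) and the conjugate form of (6) therefore give $\|TZ_1\|_*\le n^C/k$.

For $Z_2$ we use the following consequence of the Hermite expansion [6]. If two jointly Gaussian standard vectors have cross-covariance of norm $r$, then functions of them that are orthogonal to polynomials of degree at most one have correlation at most $r^2$. Here $r=\max_j|C_j(x-y)|$. By (7), the covariance operator $\mathcal C$ of $Z_2$ satisfies

$$\|\mathcal C\|_{\rm HS}^2\le n^C\alpha^{-C}\int_{|z|\le2r_0}(1+k|z|)^{-2(d-1)}dz\le n^C\alpha^{-C}k^{-d}\log k.$$

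Lemma 2.1(a) now gives

$$\|TZ_2\|_*^2=\operatorname{tr}(T^*T\mathcal C)\le n^C\alpha^{-C}k^{-1/2}(\log k)^{1/2}.$$

Finally, (1) gives $\|EZ_l\|_*^2\le\|TZ_l\|_*\|Z_l\|_*$ for $l=1,2$. These estimates, (10) and Lemma 4.3(b) prove (8). □

**Step 4.** We show that a mirror can be hidden from tests that are chosen without knowledge of its two waves.

**Lemma 4.5.** *For $2\le j\le n$, $p\ge2$ and real $f\in L^2(B)$,*

$$\Big\|\int fg_j\Big\|_{L^p(\mathbb P)}\le p\,\Theta\|f\|,\qquad\Theta=n^C\alpha^{-2}k^{-d/2}. \tag{11}$$

*Proof.* Pisier's inequality [18] states that

$$\|\Psi(\psi)-\mathbb E\Psi(\psi)\|_{L^p}\le\tfrac\pi2\|D\Psi(\psi)\tilde\psi\|_{L^p}$$

for a differentiable Lipschitz function $\Psi$ of a centered Gaussian vector $\psi$, where $\tilde\psi$ is an independent copy. Apply it first in $\psi_j$ and then in $\psi_{j-1}$. Both conditional means vanish because $\tau$ is odd.

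Since $D\tau$ is bounded, we are left with a bounded number of terms $\int f_1\tilde\psi_j\tilde\psi_{j-1}$, in which either field may be conjugated. Here $|f_1|\le n^C|f|$, and $f_1$ is independent of the two copies. Conditionally on $f_1$, such a term has second moment

$$\iint|\hat f_1(k(\pm\theta\pm\theta'))|^2\,d\mu_j(\theta)\,d\mu_{j-1}(\theta').$$

The self-convolution of surface measure has density $C|v|^{-1}(4-|v|^2)^{(d-3)/2}$. On the two caps, $|\theta\pm\theta'|\ge1/(8n^2)$ and $4-|\theta\pm\theta'|^2=|\theta\mp\theta'|^2$. Hence $\pm\theta\pm\theta'$ has density at most $n^C\alpha^{-4}$. By Plancherel's theorem, the second moment is at most $n^C\alpha^{-4}k^{-d}\|f\|^2$.

To finish, recall that the $L^p$ norm of a Gaussian chaos of order two is at most $p-1$ times its $L^2$ norm [6, Theorem 5.10]. □

**Lemma 4.6.** *Let $g_j$ satisfy* (11) *and $|g_j|\le M$. Let $Y\subset L^1(B;\mathbb R)$ be a fixed subspace of dimension at most $m'$, where $m'\ge1$. Suppose that $\eta\le1/8$ and*

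$$6\,\Theta M^2\sqrt{m'}\log(m'/\eta)\le\eta^3. \tag{12}$$

*Outside an event of probability at most $\eta$, determined by $g_j$, there is a real function $h$ on $B$ with*

$$\int hy=0\quad(y\in Y),\qquad|h|\le|g_j|+\eta,\qquad\|h-g_j\|_{L^4}\le C\eta.$$

*Proof.* Enlarge $Y$ to dimension $m'$. By Lewis' lemma [13], there are a probability density $\varrho$ on $B$ and functions $\pi_1,\dots,\pi_{m'}$, orthonormal in $L^2(\varrho\,dx)$, such that

$$\sum_i\pi_i^2\le m',\qquad Y=\operatorname{span}\{\varrho\pi_i\}.$$

Put $\mathcal Pv=\sum_i\pi_i\int v\pi_i\varrho$. Then $\|\mathcal Pv\|_\infty\le m'\int|v|\varrho$.

Let $S=\{\varrho\le(M/\eta)^4\}$. Since $|B\setminus S|\le(\eta/M)^4$, we have $\|g_j1_{B\setminus S}\|_{L^4}\le\eta$. Put $v=\mathcal P(g_j1_S)$. Then $v(x)=\int f_xg_j$, where

$$f_x=1_S\,\varrho\sum_i\pi_i(x)\pi_i,\qquad\|f_x\|^2\le(M/\eta)^4m'.$$

With $p=\log(m'/\eta)$, (11) and (12) give $\|v(x)\|_{L^p(\mathbb P)}\le\eta/(2e)$.

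Split $v=v_1+v_2$, where $v_1=v1_{\{|v|\le\eta/2\}}$. Then $\mathbb E|v_2(x)|\le\frac\eta2e^{-p}=\eta^2/(2m')$. With probability at least $1-\eta$, we therefore have $\int|v_2|\varrho\le\eta/(2m')$, and so $\|\mathcal Pv_2\|_\infty\le\eta/2$. The function

$$h=g_j1_S-v_1-\mathcal Pv_2$$

satisfies both bounds, and $\mathcal Ph=v-\mathcal Pv=0$. □

**Step 5.** We choose the parameters and then the waves. Let $s=\min\{\kappa/(4C_0),\log n\}$. Since $\tanh(\log n)^n\ge1-2n/(n^2+1)\ge1/5$, we have

$$\lambda^n\ge\tfrac15\tanh(\kappa/(4C_0))^n.$$

If $c$ is small enough, (3) thus implies

$$\epsilon<c_1\lambda^n/12,\qquad\epsilon\le\kappa/4. \tag{13}$$

Put $\epsilon_0=\epsilon/n\le1/2$, $\eta=\epsilon_0^{A_1}$ and $\alpha=\epsilon_0^{A_2}$. We choose $A_1$, then $A_2$, then $A$ sufficiently large in terms of $D$. Since $m\ge1$, (3) forces $k^d\ge\epsilon_0^{-A}\log^22$. We can therefore arrange that

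$$n^C\sqrt\eta\le\epsilon,\qquad n\eta<\min\{\epsilon,1/24\},\qquad n^C\Delta_*\le\eta/200,\qquad n/\eta\le k. \tag{14}$$

Here $n^C$ dominates all the factors of that form in this proof; none of them depends on $A_1$, $A_2$ or $A$. Condition (12) also holds with $m'=nm$ and $M=C_0\log n$. Indeed, $\log(m'/\eta)\le C\log k$, so its left side is at most $n^C\alpha^{-2}\epsilon_0^{A/2}$.

Consider the centered Gaussian vector

$$X=2E(b_n\psi_n)+2E\big((b_{n-1}-b_{n-1}')\psi_{n-1}\big).$$

By independence and (9), $\mathbb E\|X\|^2\ge c_1^2\lambda^{2n}/2$. Since $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$, the Paley–Zygmund inequality gives $\|X\|\ge c_1\lambda^n/2$ with probability at least $1/12$. Lemma 4.4 and Markov's inequality then give an event $\mathcal A_0$, of probability at least $1/24$, on which

$$\|E(gU)-E(g'U')\|\ge c_1\lambda^n/2-2\eta, \tag{15}$$

$$\|u^{\rm inc}+T(gU)-U\|\le\eta,\qquad\|U\|_{L^4}\le n^C, \tag{16}$$

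and (16) also holds for $g',U'$.

We construct a point of $\mathcal A_0$ together with functions $h_1=g_1,h_2,\dots,h_n$. Write $H_0=0$ and $H_j=h_1+\dots+h_j$. For $j\ge2$, the function $h_j$ will be given by Lemma 4.6 for the space

$$Y_j=\operatorname{span}\{\text{tests of }H_{j-2}\text{ in rounds }1,\dots,j-1\}.$$

These tests are defined, because $|H_j|\le C_0s+n\eta\le\kappa/2$.

Let $0\le l<n$. Suppose that $\psi_1,\dots,\psi_l$ and $h_1,\dots,h_l$ have been fixed, together with a set $\mathcal A_l$ of values of $(\psi_{l+1},\dots,\psi_n)$ of probability at least $1/24-l\eta$.

If $l+2\le n$, the space $Y_{l+2}$ is now fixed, whereas $g_{l+2}$ depends only on $\psi_{l+1}$ and $\psi_{l+2}$. Remove from $\mathcal A_l$ the exceptional event of Lemma 4.6 for this pair. By Fubini's theorem, we can fix $\psi_{l+1}$ so that the section $\mathcal A_{l+1}$ of the remaining set has probability at least $1/24-(l+1)\eta>0$. This determines $g_{l+1}$. If $l\ge1$, its exceptional event was removed at the previous stage, so $h_{l+1}$ exists. This completes the construction.

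We claim that $H_{j-1}$ and $H_j$ have the same answers in the first $j-1$ rounds. There is nothing to prove for $j=1$. If the claim holds for $j-1$, then $H_{j-2}$ and $H_{j-1}$ have the same tests in the first $j-1$ rounds. These tests belong to $Y_j$, so they annihilate $h_j$. Formula (4), applied round by round, gives the claim for $j$. In particular, $H_{n-1}$ and $H_n$ have the same answers in all $R$ rounds.

Let $w=(H_n+i\eta)1_B$ and $w'=(H_{n-1}+i\eta)1_B$. Since $\|w-g\|_{L^4}\le Cn\eta$, Hölder's inequality and (16) give $\|wU-gU\|\le n^C\eta$. Also $|w|\le n^C$. Lemma 2.3(b), with $J=gU$, yields

$$\|\mathcal F(w)-E(gU)\|\le n^C\sqrt\eta\le\epsilon.$$

The same holds for the primed objects. By (13) and (15),

$$\|\mathcal F(w)-\mathcal F(w')\|\ge c_1\lambda^n/2-4\epsilon>2\epsilon.$$

Lemma 4.1 now proves Theorem 4.1. □

### 4.3 Proof of Theorem 4.2

Let $\Pi$ be as in Lemma 2.1(c), and put $T_t=\Pi T\Pi$. Replace the exponential in $E$ by its Taylor polynomial of degree $\lceil Ck\rceil$. This gives an operator $E_0$ with $\|E-E_0\|\le C/k$. Its range lies in a space of $O(k^{d-1})$ spherical harmonics, and each coefficient of $E_0f$ is the integral of $f$ against a polynomial.

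Choose the $\varphi_j$ so that their span contains the real and imaginary parts of these polynomials and of

$$1,\qquad u^{\rm inc},\qquad e^{i\xi\cdot x},\qquad\overline{u^{\rm inc}}\,e^{i\xi\cdot x},$$

for all frequencies $\xi$ of $\Pi$. Then $N\le Ctk^{d-1}$ suffices. For $\sigma=\mathrm{ReQU}$,

$$4xy=\sigma(x+y)+\sigma(-x-y)-\sigma(x-y)-\sigma(y-x).$$

Thus four neurons store a real product or, with $y=1$, copy a channel.

(i) As in [5], we iterate. Let $U_0=u^{\rm inc}$, $U_\ell=u^{\rm inc}+T_t(wU_{\ell-1})$ and $G(q)=E_0(wU_L)$. The $\ell$-th hidden layer forms $U_\ell$ in its affine part and stores $q$ and $qU_\ell$, which takes $24$ neurons. For $\ell=1$ this uses the functions $\overline{u^{\rm inc}}e^{i\xi\cdot x}$. We have $\|u\|\le C/(1-\rho)$, $\|u-U_0\|\le\rho\|u\|$ and

$$\|u-U_\ell\|\le\rho\|u-U_{\ell-1}\|+C\kappa t^{-1}\|u\|.$$

Since $\|F(q)-G(q)\|\le C\kappa(\|u-U_L\|+\|u\|/k)$ and $\kappa\le C\rho$, part (i) follows.

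(ii) Put $\mathcal M=I-T_tw$. By Lemma 2.4, for $t\ge\Gamma$ and $\Gamma$ large enough,

$$\|\mathcal M\|\le M:=1+C\kappa,\qquad\|\mathcal M^{-1}\|\le2\Gamma_0,\qquad\|\mathcal M^{-1}u^{\rm inc}-u\|\le C\kappa\Gamma_0^2/t.$$

The Landweber iteration

$$U_0=0,\qquad U_{j+1}=U_j+M^{-2}\mathcal M^*(u^{\rm inc}-\mathcal MU_j)$$

converges to $\mathcal M^{-1}u^{\rm inc}$ with factor $1-(2M\Gamma_0)^{-2}$. Each step applies $w$, $T_t$, $T_t^*$ and $\bar w$ once, so it takes a bounded number of layers of bounded width. Output $E_0(wU_j)$ and enlarge $\Gamma$.

(iii) Take $t=k$. Then $\mathcal M^{-1}u^{\rm inc}=u^{\rm inc}+v$, where $v\in\operatorname{ran}\Pi$ is the unique solution of

$$v=\Pi T\big(\Pi(wu^{\rm inc})+\Pi w\Pi v\big).$$

Both $\Pi w\Pi$ and $\Pi(wu^{\rm inc})$ are determined by the $O(k^d)$ integrals of $w$ and $wu^{\rm inc}$ against $e^{i\xi\cdot x}$, with $\xi\in\mathcal L$ and $|\xi|\le4k$. Hence $G(q)=E\Pi(w(u^{\rm inc}+v))$ is a one-round operator. By (1), $\|E(I-\Pi)\|^2\le\|T-\Pi T\Pi\|\le C/k$. With the estimates in (ii), this gives the stated error. □

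## 5 Application to surrogates for the inverse scattering problem

We first record the depth that a surrogate needs.

**Corollary 5.1.** *Fix $\kappa>0$, $\gamma\in(d-1,d)$ and $\epsilon\in(0,c)$, and let $Q=\kappa/k$. Let $L_k(\epsilon)$ be the least depth of a neural operator with $Nd_*\le k^\gamma$ and $\mathcal E(G)\le\epsilon$. For all sufficiently large $k$,*

$$\frac{\log(c/\epsilon)}{\log\coth(c\kappa)}-2\le L_k(\epsilon)\le\Gamma\log(2\Gamma/\epsilon)+1.$$

*If $\rho\le1/2$, the upper bound can be replaced by $\log(C/\epsilon)/\log(1/\rho)+1$.*

*Proof.* If $L$ violates the lower bound, the first condition in (3) holds with $R=L+1$. Such $L$ are bounded independently of $k$, so the second condition holds for large $k$. Theorem 4.1 then excludes this depth. For the upper bounds, use Theorem 4.2 with $t=2\Gamma/\epsilon$ or $t=C/\epsilon$. □

For small $\kappa$, both $\log\coth(c\kappa)$ and $\log(1/\rho)$ equal $\log(1/\kappa)+O(1)$. For every $\kappa$, the inequality $\log\coth x\le2/(e^{2x}-1)$ gives

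$$L_k(\epsilon)+2\ge\tfrac12\big(e^{2c\kappa}-1\big)\log(c/\epsilon).$$

So at this budget the smallness condition of [5] can be dropped, but only at a cost in depth that is at least exponential in $kQ$, even for a fixed accuracy.

Next, consider a surrogate that encodes $q$ by $m$ fixed integrals and then applies an arbitrary decoder. Examples are PCA-Net and DeepONet with averaged sensors. It is a one-round operator. For fixed $\kappa$, $m=o(k^d/\log^2k)$ and large $k$, its worst-case error exceeds $c\tanh(c\kappa)^2$. For small $\kappa$, this is the order of the error of the first Born approximation $E_0(wu^{\rm inc})$, which needs only $O(k^{d-1})$ integrals.

Finally, Theorem 4.1 gives exact equality $G(q)=G(q')$. Under (3), every misfit or likelihood computed from $G$, as in ensemble Kalman inversion, takes the same value at two media whose true far-field patterns for the given incident wave differ by more than $2\epsilon$.

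## References

[1] N. Burq. Décroissance de l'énergie locale de l'équation des ondes pour le problème extérieur et absence de résonance au voisinage du réel. *Acta Math.*, 180:1–29, 1998.

[2] J. I. Cirac, P. Zoller, H. J. Kimble, and H. Mabuchi. Quantum state transfer and entanglement distribution among distant nodes in a quantum network. *Phys. Rev. Lett.*, 78:3221–3224, 1997.

[3] D. Colton and R. Kress. *Inverse Acoustic and Electromagnetic Scattering Theory*. Springer, 2019.

[4] T. Furuya, K. Taniguchi, and S. Okuda. Quantitative approximation for neural operators in nonlinear parabolic equations. arXiv:2410.02151, 2024.

[5] T. Furuya and J.-N. Wang. Quantitative approximation theorems for scattering neural operators. Preprint.

[6] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[7] P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.

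[8] U. S. Kamilov, D. Liu, H. Mansour, and P. T. Boufounos. A recursive Born approach to nonlinear inverse scattering. arXiv:1603.03768, 2016.

[9] H. Kogelnik. Coupled wave theory for thick hologram gratings. *Bell Syst. Tech. J.*, 48:2909–2947, 1969.

[10] P.-Y. Kow, A. Aspri, E. Francini, and J.-N. Wang. Quantitative approximation theorem of neural operators for the Dirichlet-to-Neumann map. arXiv:2610.35404, 2026.

[11] S. Lanthaler, Z. Li, and A. M. Stuart. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221, 2023.

[12] S. Lanthaler and A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924, 2023.

[13] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 63:207–212, 1978.

[14] J. Lindenstrauss. A short proof of Liapounoff's convexity theorem. *J. Math. Mech.*, 15:971–972, 1966.

[15] A. Loukas. What graph neural networks cannot learn: depth vs width. In *International Conference on Learning Representations*, 2020.

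[16] Yu. Malykhin. Widths and rigidity. arXiv:2205.03453, 2022.

[17] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22:211–219, 1993.

[18] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.

[19] H. Schaeffer. Neural network approximation and structural complexity of semilinear PDEs with lower bounds. arXiv:2610.40384, 2026.

[20] J. C. Schotland, A. Titi, and J.-N. Wang. Inverse Born series based neural operators. arXiv:2608.18262, 2026.

[21] G. Vainikko. Fast solvers of the Lippmann–Schwinger equation. In *Direct and Inverse Problems of Mathematical Physics*. Kluwer, 2000.

[22] A. Yu, C. Becquey, D. Halikias, M. E. Mallory, and A. Townsend. Arbitrary-depth universal approximation theorems for operator neural networks. arXiv:2109.11354, 2021.
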